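\documentclass{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Optimal Gaussian Process Covariance Approximation from a Single Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian process regression with many observations is often made affordable by replacing the covariance matrix $K$ with a matrix of rank $m$. Random projection methods form a product $K\Omega$, where $\Omega$ has $r$ random columns, and then multiply by $K$ a second time. With two such passes, $r$ of order $m/\epsilon$ gives a Frobenius norm error within a factor $1+\epsilon$ of the best possible. From $K\Omega$ alone, the best guarantee known to us for an output of rank $m$ requires $r$ of order $m/\epsilon^2$. We show that the second pass is unnecessary. A single product gives relative error $O[\{m+\log^{1/2}(1/\eta)\}/r]$ with probability $1-\eta$, simultaneously over the ranks $m$, when $m$ and $\log(1/\eta)$ are at most a constant fraction of $r$. We prove that no method based on one product has a better rate. The same approximation is nearly optimal in every Schatten $p$-norm with $0<p\le2$, and in Kullback--Leibler divergence at every noise level. The matrix bounds extend to rectangular matrices and, for Gaussian projections, to the standard truncated generalized Nystr\"om method.\\
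Some Keywords: Gaussian Processes; Low Rank Approximation; Minimax Rate; Nystr\"om Method; Random Projections; Single Pass Algorithms
\end{abstract}

\section{Introduction}

Gaussian processes are a standard prior for an unknown regression function in spatial statistics and machine learning. In the basic model, responses at locations $x_1,\ldots,x_n$ satisfy
\begin{equation}\label{e:model}
y_i=f(x_i)+e_i,\quad i=1,\ldots,n,
\end{equation}
where $f$ is a centred Gaussian process and the $e_i$ are independent $\mathbb{N}(0,\sigma^2)$ errors. The data then have distribution $\mathbb{N}(0,K+\sigma^2I)$, with $K$ the covariance matrix of $f$ at the locations. A direct likelihood evaluation takes order $n^3$ operations. This falls to order $nm^2$ once $K$ is replaced by a factored matrix of rank $m$.

\citet{BDT11} proposed to construct the replacement by random projection. They multiply $K$ by a random $n\times r$ matrix $\Omega$, extract $m$ directions from $K\Omega$, and multiply $K$ by these directions to obtain a Nystr\"om approximation $K_{tr}$. Their Theorem 1 asserts that $r=\lfloor m/\epsilon\rfloor$ gives
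\begin{equation}\label{e:goal}
\|K-K_{tr}\|_F\le(1+\epsilon)\|K-K_m\|_F
\end{equation}
with probability at least $1/2$, where $K_m$ is a best approximation of rank $m$. For probability $1-\eta$ they suggest $\log(1/\eta)$ repetitions. We show in \S3.2 that their rule for extracting the directions needs $r$ of order at least $\epsilon^{-2}$. The order $m/\epsilon$ is nevertheless attainable in two passes, if the reduction to rank $m$ is postponed until after the second multiplication \citep{S06,CW09}. Related schemes are analysed by \citet{HMT11}, and \citet{EW26} obtain sharp constants for untruncated versions. With many adaptive passes the number of matrix--vector products falls to $m/\epsilon^{1/3}$, up to logarithmic factors \citep{BCW22}; see \citet{Z26} for lower bounds. If entries of $K$ can be requested adaptively, then $nm/\epsilon$ of them suffice, again up to logarithmic factors \citep{BCW20}.

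All these methods return to $K$ after examining an earlier result. This is expensive when $K$ is too large to store, and impossible when $K$ arrives as a stream of additive updates. Less is known when only $K\Omega$ is available. The truncated Nystr\"om approximation has relative error $O(m/r)$ in trace norm \citep{T17b}. The generalized Nystr\"om approximation \citep{CW09,T17a,N20} has a relative error guarantee in Frobenius norm, but its rank is much larger than $m$. After truncation to rank $m$, the bound of \citet{T17a} has the form
\begin{equation}\label{e:old}
\|K-K_m\|_F+C\|K-K_k\|_F,
\end{equation}
with $k$ proportional to $r$. For slowly decaying eigenvalues this is only a constant factor guarantee. The analysis of \citet{C25} obtains the factor $1+\epsilon$ with $r$ of order $m/\epsilon^3$. The smallest order known to us is $m/\epsilon^2$, which follows by combining the projection-cost preserving sketches of \citet{C15} with sketched regression. \citet{BWZ16} reduce the storage to $O(nm/\epsilon)$ plus a polynomial in $m/\epsilon$. They use an additional sketch whose dimensions are a higher power of $1/\epsilon$, so the number of products with $K$ is not reduced.

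In this article we determine the accuracy attainable from one product, up to constant factors. We show that the second term of \eqref{e:old} can be multiplied by $\{m+\log^{1/2}(1/\eta)\}/r$, and that no method does better. In particular, $r=O(m/\epsilon)$ suffices for an output of rank $m$ in a single pass. The improvement comes from the analysis of truncation. Truncation is sensitive to error mainly along eigenvectors whose eigenvalues lie near the cut, and on any small set of directions the error of the sketch is much smaller than its overall size. We also carry the guarantee over to other matrix losses, and to the Kullback--Leibler divergence between the exact and approximate distributions of the data.

\section{Single Pass Approximation Methodology}

\subsection{Two Pass and Single Pass Schemes}

Let $K$ be positive definite and let $\Phi$ be an $m\times n$ matrix with orthonormal rows. The random projection process of \citet{BDT11} is the conditional mean of $f$ given $\Phi\{f(x_1),\ldots,f(x_n)\}^T$. Its covariance matrix at the data locations is
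\begin{equation}\label{e:nys}
K_{tr}=K\Phi^T(\Phi K\Phi^T)^{-1}\Phi K .
\end{equation}
When $\Phi$ is computed from $K\Omega$, forming $K\Phi^T$ is a second pass.

By a \emph{single pass method with $r$ columns} we mean a procedure that draws an $n\times r$ matrix $\Omega$ without access to $K$, and returns a measurable function of $\Omega$, $K\Omega$ and its own random numbers. The distribution of $\Omega$ and the amount of computation are unrestricted.

\subsection{A Corrected Single Pass Method}

We use independent random variables $\omega$ satisfying
\begin{equation}\label{e:subg}
E(\omega)=0,\quad E(\omega^2)=1,\quad E(e^{t\omega})\le e^{\kappa t^2}\quad(t\in\mathbb{R}).
\end{equation}
Standard normal and Rademacher variables qualify with $\kappa=1/2$. Given positive integers $L$ and $k$, let $\Omega=(\Omega_1,\Omega_2,\Omega_3)$ have blocks with $Lk$, $L^2k$ and $L^2k$ columns, so that
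\[
r=(L+2L^2)k .
\]
A block with $l$ columns has independent entries $l^{-1/2}\omega$. The integer $L$ will be a constant.

Let the columns of $Z$ be an orthonormal basis for the range of $K\Omega_1$. A second pass would supply $Z^TK$. In its place we use the least squares estimate
\begin{equation}\label{e:B0}
B_0=(\Omega_2^TZ)^{\dagger}(K\Omega_2)^T ,
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse. The third block then removes any bias:
\begin{equation}\label{e:B}
B=B_0+Z^T\Omega_3\{(K\Omega_3)^T-\Omega_3^TZB_0\}.
\end{equation}
Our approximation $Q_m$ is a positive semidefinite matrix of rank at most $m$ that is closest to $ZB$ in Frobenius norm. The skew-symmetric part of $ZB$ does not affect this minimization. Hence $Q_m$ is found by keeping the positive parts of the $m$ largest eigenvalues of $\hat K=(ZB+B^TZ^T)/2$.

\subsection{Properties of the Method}

\par{(1) Relationship with earlier estimators:} If \eqref{e:B} is replaced by $B=B_0$, then $ZB$ is the generalized Nystr\"om approximation, and $Q_m$ is the fixed rank positive semidefinite estimator of \citet{T17a}. For Gaussian $\Omega$ our theorems cover that estimator unchanged. The correction \eqref{e:B} is a control variate step, similar to the one used for traces by \citet{M21}. We need it only for other distributions.

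\medskip
\par{(2) Linearity:} The product $K\Omega$ can be accumulated as entries or additive updates of $K$ are generated, in any order. The storage is $O(nr)$, and no entry of $K$ is needed twice.

\medskip
\par{(3) Relationship with the random projection process:} Let the rows of $\Phi$ be the $m$ leading eigenvectors of $\hat K$, and put $\Pi=I-\Phi^T\Phi$. The matrix \eqref{e:nys} satisfies $0\preceq K-K_{tr}\preceq K$ and $(K-K_{tr})\Phi^T=0$. Therefore
\[
0\preceq K-K_{tr}=\Pi(K-K_{tr})\Pi\preceq\Pi K\Pi=\Pi(K-Q_m)\Pi .
\]
Each singular value of $K-K_{tr}$ is thus at most the corresponding singular value of $K-Q_m$. Our bounds for $Q_m$ consequently hold for $K_{tr}$, which costs $m$ further products. This option matters when the approximation must lie below $K$, as $Q_m$ need not do so.

\medskip
\par{(4) Rectangular matrices:} For a real $n\times n'$ matrix $A$, give $\Omega_1$ $n'$ rows. Use $A\Omega_1$, $\Omega_2^TA$ and $\Omega_3^TA$ in place of $K\Omega_1$, $(K\Omega_2)^T$ and $(K\Omega_3)^T$, and let $Q_m$ be the truncated singular value decomposition of $ZB$. All the products are still chosen in advance.

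\section{Matrix Approximations \& Error Bounds}

\subsection{Reduced rank approximations from one product}

Write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, continued by zeros, and $\|A\|_2=s_1(A)$. Let $A_j$ be the singular value decomposition truncated at rank $j$. By the Eckart--Young theorem, the least Frobenius error at rank $j$ is
\[
\tau_j=\|A-A_j\|_F=\Big\{\sum_{i>j}s_i(A)^2\Big\}^{1/2},
\]
where $A=K$ unless stated otherwise. Algorithm \ref{a1} collects the steps of \S2.2. For $r\le n$, the work after step 1 is $O(nr^2)$, since $\hat K$ is available in factored form.

\begin{algorithm}
\caption{Reduced rank approximation from a single product}\label{a1}
\textit{The input is a positive definite $K$ and the random matrix $\Omega$ of \S2.2. The output is an approximation $Q_m$ and a projection $\Phi$. The rank $m$ may be chosen after step 4.}\\
1. Compute $K\Omega$. No further use is made of $K$.\\
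2. Find an orthonormal basis $Z$ for the range of $K\Omega_1$, and compute $B_0$ from \eqref{e:B0}.\\
3. Compute $B$ from \eqref{e:B}. If $\Omega$ is Gaussian, one may instead take $B=B_0$.\\
4. Find the eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and eigenvectors $\hat u_i$ of $\hat K=(ZB+B^TZ^T)/2$.\\
5. Return $Q_m=\sum_{i\le m}\max(\hat\lambda_i,0)\,\hat u_i\hat u_i^T$ and $\Phi=(\hat u_1,\ldots,\hat u_m)^T$.
\end{algorithm}

Our main result follows. All proofs are in the Appendix.

\begin{theorem}\label{th1}
There are constants $L$ and $C$, depending only on $\kappa$, with the following property. Let $K$ be positive definite and $e^{-k}\le\eta\le1/2$. With probability at least $1-\eta$, the output of Algorithm \ref{a1} satisfies
\begin{equation}\label{e:main}
\|K-Q_m\|_F\le\|K-K_m\|_F+C\,\frac{m+\log^{1/2}(1/\eta)}{r}\,\|K-K_k\|_F
\end{equation}
for all $1\le m\le\min(k,n)$. The same holds for an arbitrary real matrix in place of $K$, with the construction of property (4).
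\end{theorem}

Since $\tau_k\le\tau_m$, both $Q_m$ and $K_{tr}$ satisfy the bound \eqref{e:goal} with probability $1-\eta$, for $0<\epsilon\le1$, using
\[
r=O\Big\{\frac{m+\log^{1/2}(1/\eta)}{\epsilon}+\log(1/\eta)\Big\}
\]
columns. When the eigenvalues decay, the relative error is smaller by the further factor $\tau_k/\tau_m$. The next result shows that \eqref{e:main} has the right dependence on $m$, $r$ and $\eta$, however small that factor is.

\begin{theorem}\label{th2}
There are absolute constants $c,C>0$ with the following property. Let $1\le m\le r$, $n\ge Cr$, $e^{-r}\le\eta\le1/5$ and $\beta\ge C$. For every single pass method with $r$ columns whose output $Q$ has rank at most $m$, there is a positive definite $n\times n$ matrix $K$ with $\tau_{2m}\le1$ and $\beta\le\tau_m\le2\beta$ such that
\[
\pr\Big\{\|K-Q\|_F\ge\|K-K_m\|_F+c\,\frac{m+\log^{1/2}(1/\eta)}{r}\Big\}>\eta .
\]
\end{theorem}

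Take $\beta=C$ and $\eta\le1/5$. Suppose that $m$ and $\log(1/\eta)$ are at most a small constant multiple of $r$, and that $r$ is at most a small constant multiple of $n$. The two theorems then show that the minimax relative error of single pass methods, at confidence $1-\eta$, is of exact order $\{m+\log^{1/2}(1/\eta)\}/r$.

Algorithm \ref{a1} does not have to be tuned to the loss function. Transfers of near optimality between matrix losses were studied by \citet{PMM25}. In our setting one output serves a whole class of losses.

\begin{theorem}\label{th3}
In the setting of Theorem \ref{th1}, the following holds together with \eqref{e:main}, with probability at least $1-\eta$. For all $1\le m\le\min(k/2,n)$ and all concave nondecreasing functions $h$ on $[0,\infty)$ with $h(0)=0$,
\[
\sum_i h\{s_i(K-Q_m)^2\}\le\Big\{1+C\,\frac{m+\log^{1/2}(1/\eta)}{r}\Big\}\sum_{i>m}h\{s_i(K)^2\},
\]
where $C$ depends only on $\kappa$. This also holds for arbitrary real matrices.
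\end{theorem}

The sum on the right is the least loss attainable at rank $m$. The choice $h(x)=x^{p/2}$ gives the $p$th power of the Schatten norm, or quasi-norm, for each $0<p\le2$.

We finally return to model \eqref{e:model}. For positive semidefinite $Q$, let $\KL_\sigma(Q)$ denote the Kullback--Leibler divergence $\KL\{\mathbb{N}(0,K+\sigma^2I)\,\|\,\mathbb{N}(0,Q+\sigma^2I)\}$. Theorem 2 of \citet{BDT11} bounds it by $\{n+(n/\sigma)^2\}\|K-Q\|_F$. Among matrices of rank at most $m$ it is minimized by $K_m$, as in probabilistic principal component analysis \citep{TB99}. We obtain a relative bound that involves neither $n$ nor $\sigma$.

\begin{theorem}\label{th4}
Let $K$ be positive definite and $m<n$. Let $Q$ be positive semidefinite of rank at most $m$, with $\|K-Q\|_F^2\le(1+\epsilon)\tau_m^2$. Then for every $\sigma>0$,
\[
\KL_\sigma(Q)\le(1+5\epsilon/4)\,\KL_\sigma(K_m)\le(1+5\epsilon/4)\,\frac{\tau_m^2}{4\sigma^4}.
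\]
\end{theorem}

\subsection{An example}

Steps 2--5 cannot be replaced by taking the rows of $\Phi$ to be the leading left singular vectors of $K\Omega$, as in Algorithm 1 of \citet{BDT11}. Let $m=1$ and $K=\diag(1+\gamma,1)$ with $0<\gamma\le1$, so that $\tau_1=1$. If $\Phi=(\cos\theta,\sin\theta)$ and $z=(-\sin\theta,\cos\theta)^T$, then $K-K_{tr}=zz^T/(z^TK^{-1}z)$. In both the spectral and the Frobenius norm,
\[
\|K-K_{tr}\|=\frac{1+\gamma}{1+\gamma\cos^2\theta}\ge1+\frac{\gamma}{2}\sin^2\theta .
\]
Let $\Omega$ have independent $\mathbb{N}(0,1/r)$ entries. Let $r\to\infty$ with $\epsilon r^{1/2}\to0$, and take $\gamma=\epsilon^{1/2}r^{-1/4}$. Then $\gamma r^{1/2}\to0$, so the central limit theorem shows that $r^{1/2}(K\Omega\Omega^TK-I)$ converges in distribution to an orthogonally invariant Gaussian symmetric matrix. The angle $\theta$ is therefore asymptotically uniform.

Inequality \eqref{e:goal} requires $\sin^2\theta\le2\epsilon/\gamma$. Since $\epsilon/\gamma\to0$, its probability tends to zero. This includes the choice $r=\lfloor1/\epsilon\rfloor$, so Theorem 1 in the arXiv version of that paper does not hold as stated. By continuity, appending sufficiently small eigenvalues gives examples with $n$ as large as desired. Theorem \ref{th1} and property (3) restore \eqref{e:goal} with $r=O(m/\epsilon)$, and with $\Phi$ still computed from $\Omega$ and $K\Omega$ alone.

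\section{Unknown Covariance Parameters}

In applications the covariance has the form $\theta_2^{-1}K(\theta_1)$, with unknown range $\theta_1$ and inverse scale $\theta_2$, and $\sigma$ is unknown too. Suppose that $\theta_1$ is restricted to a grid of $t$ values, and use the same $\Omega$ at each of them. If $k\ge\log(t/\eta)$, we may apply Theorem \ref{th1} with $\eta/t$ in place of $\eta$.

Algorithm \ref{a1} commutes with positive rescaling of $K$, and Theorem \ref{th4} holds for all $\sigma$. Hence, with probability $1-\eta$, the divergence is within a factor
\[
1+O\Big\{\frac{m+\log^{1/2}(t/\eta)}{r}\Big\}
\]
of its minimum at rank $m$, simultaneously for all parameter values and all $m\le\min(k,n-1)$. The size of the grid has little effect. For the $2000$ grid points used by \citet{BDT11} and $\eta=0.01$, the quantity added to $m$ is less than $3.5$.

\section{Concluding Remarks}

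One random product with $O(m/\epsilon)$ columns determines a rank $m$ covariance approximation that is within $1+\epsilon$ of optimal in Frobenius norm, trace norm and Kullback--Leibler divergence. For the Frobenius norm, the dependence on rank, accuracy and confidence cannot be improved.

We have not optimized the constants, and the block proportions in \S2.2 were chosen to simplify the proof. Forming $K\Omega$ for dense $K$ still takes $O(n^2r)$ operations. It would be useful to know which sparse or fast transforms give the same rate. The lower bound concerns methods that observe $K\Omega$, and it leaves open the best dependence on $\eta$ for general linear summaries of $K$.

\section*{Appendix}

Write $\langle M,H\rangle=\tr(M^TH)$ and $g=\log^{1/2}(1/\eta)$. We use the norm
\[
\|M\|_{(q)}=\Big\{\sum_{i\le q}s_i(M)^2\Big\}^{1/2}=\max\{\langle M,H\rangle:\ \mathrm{rank}(H)\le q,\ \|H\|_F=1\}.
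\]
The letters $c$ and $C$ denote positive constants that may change between occurrences and depend at most on $\kappa$.

\subsection*{Proof of Theorem 1}

We treat a general matrix $A$, which includes the case $A=K$. Put $s_i=s_i(A)$, and let $U_d$ and $V_d$ contain the first $d$ left and right singular vectors. The first lemma is deterministic. It separates singular values near the cut from those far below it, a device used for principal component analysis by \citet{RW20}.

\begin{lemma}\label{l1}
Suppose that $s_{m+1}>0$. Let $d$ be the number of singular values exceeding $s_{m+1}/2$, and put $\rho=\|A-A_m\|_{(m)}$. If $\mathrm{rank}(Q)\le m$ and $\|A+N-Q\|_F\le\|A+N-A_m\|_F$, then
\[
\|A-Q\|_F^2-\tau_m^2\le8\rho\,\|U_d^TNV_d\|_{(2m)}+49m\|N\|_2^2 .
\]
Moreover, $\rho^2\le\min(\tau_m^2,ms_{m+1}^2)$ and $d\rho^2\le5m\tau_m^2$.
\end{lemma}

\begin{proof}
Put $D=Q-A_m$ and
\[
X=\|A-Q\|_F^2-\tau_m^2=\|D\|_F^2-2\langle D,A-A_m\rangle\ge0 .
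\]
Expanding the hypothesis gives $X\le2\langle N,D\rangle$. Let $Q'=U_dU_d^TQV_dV_d^T$, $D_1=Q'-A_m$ and $D_2=Q-Q'$. Then $D=D_1+D_2$ and $\langle D_1,D_2\rangle=0$, and both parts have rank at most $2m$.

We first bound $D_2$. The matrix $A+(A-A_d)$ is obtained by doubling the singular values after the $d$th, and these remain at most $s_{m+1}$. So $A_m$ is also a best rank $m$ approximation to this matrix. Comparing it with $Q$ gives
\[
2\langle D,A-A_d\rangle\le X .
\]
Similarly, comparing $A_m$ with $Q'$ as approximations to $A_d$ gives
\[
\|D_1\|_F^2\ge2\langle D_1,A_d-A_m\rangle=2\langle D,A_d-A_m\rangle .
\]
Therefore
\[
X=\|D_1\|_F^2+\|D_2\|_F^2-2\langle D,A_d-A_m\rangle-2\langle D,A-A_d\rangle\ge\|D_2\|_F^2-X,
\]
so that $\|D_2\|_F^2\le2X$.

Next, $(I-U_mU_m^T)D(I-V_mV_m^T)$ equals the same compression of $Q$, so it has rank at most $m$. Hence $\langle D,A-A_m\rangle\le\rho\|D\|_F$. It follows that $\|D\|_F^2\le X+2\rho\|D\|_F$, and so $\|D_1\|_F\le\|D\|_F\le2\rho+X^{1/2}$.

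Write $\nu=\|N\|_2$ and $a=\|U_d^TNV_d\|_{(2m)}\le(2m)^{1/2}\nu$. Then
\[
X\le2a(2\rho+X^{1/2})+2(2m)^{1/2}\nu(2X)^{1/2}\le4a\rho+7\nu(mX)^{1/2}\le4a\rho+\frac{X}{2}+\frac{49m\nu^2}{2},
\]
which proves the first claim. The bounds on $\rho^2$ follow from its definition. Finally $d-m\le4\tau_m^2/s_{m+1}^2$, so $d\rho^2=m\rho^2+(d-m)\rho^2\le5m\tau_m^2$.
\end{proof}

Our probabilistic tool is the Hanson--Wright inequality \citep[Theorem 1.1]{RV13}. If $x$ has independent coordinates satisfying \eqref{e:subg} and $H$ is a fixed square matrix, then
\begin{equation}\label{e:hw}
\pr\{|x^THx-\tr H|>t\}\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|_2)\}.
\end{equation}
Let $\Psi$ be a block of $\Omega$ with $l$ columns. Applying \eqref{e:hw} to its stacked columns gives
\begin{equation}\label{e:hw2}
\pr\{|\langle H,\Psi\Psi^T-I\rangle|>t\|H\|_F\}\le2\exp\{-cl\min(t^2,t)\}.
\end{equation}
We record two standard consequences, using the unitarily invariant norm $|M|=\|M\|_2+k^{-1/2}\|M\|_F$.

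\begin{lemma}\label{l2}
If $L$ is large enough and $l\ge Lk$, each of the following holds with probability at least $1-e^{-k}/20$.

(a) For a fixed $V$ with at most $2l/L$ orthonormal columns, $\|x\|/2\le\|\Psi^TVx\|\le3\|x\|/2$ for all $x$.

(b) For a fixed $M$, $|\Psi^TM|\le C|M|$.
\end{lemma}

\begin{proof}
For (a), apply \eqref{e:hw2} with $t=1/4$ and $H=Vxx^TV^T$, for $x$ in a $1/4$-net of the unit sphere with at most $9^{2l/L}$ points. A union bound gives $\|V^T\Psi\Psi^TV-I\|_2\le1/2$, except with probability $2\cdot9^{2l/L}e^{-cl/16}$.

For (b), taking $H=MM^T$ and $t=1$ in \eqref{e:hw2} gives $\|\Psi^TM\|_F^2\le2\|M\|_F^2$, except with probability $2e^{-cl}$. For a unit vector $y$, the coordinates of $l^{1/2}\Psi y$ are independent and satisfy \eqref{e:subg}. By \eqref{e:hw},
\[
\|M^T\Psi y\|^2\le C(\|M\|_F^2/l+\|M\|_2^2)
\]
except with probability $2e^{-3l}$. A union bound over a $1/2$-net with at most $5^l$ points gives $\|\Psi^TM\|_2\le C|M|$, except with probability $2e^{-l}$. For large $L$ these failure probabilities are as small as claimed.
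\end{proof}

Fix such an $L$, and put $\delta=k^{-1/2}\tau_k$, $P=ZZ^T$ and $N=ZB-A$.

\medskip\noindent\emph{Step 1: the spectral norm of the error.}
We begin with the range finding argument of \citet{HMT11}. Let $A'=A-A_{2k}$, and let $V$ contain the right singular vectors of $A_{2k}$ with nonzero singular values. Since $ks_{2k+1}^2\le\tau_k^2$, we have $|A'|\le2\delta$. Apply Lemma \ref{l2} to $\Omega_1$, with $V$ and $M=A'^T$. Then $V^T\Omega_1$ has full row rank. As $(I-P)A\Omega_1=0$,
\[
(I-P)A=(I-P)\{A'-A'\Omega_1(V^T\Omega_1)^\dagger V^T\},
\]
and hence $|(I-P)A|\le C\delta$.

Conditionally on $\Omega_1$, apply Lemma \ref{l2} to $\Omega_2$, with $Z$ and $(I-P)A$. The residual
\[
R=A-ZB_0=(I-P)A-Z(\Omega_2^TZ)^\dagger\Omega_2^T(I-P)A
\]
then satisfies $|R|\le C\delta$. Since $(I-P)R=(I-P)A$, equation \eqref{e:B} gives
\begin{equation}\label{e:N}
N=-(I-P)A+N_0,\qquad N_0=P(\Omega_3\Omega_3^T-I)R .
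\end{equation}
Conditionally on $\Omega_1$ and $\Omega_2$, apply Lemma \ref{l2} to $\Omega_3$, with $Z$ and $R$. We have now used six events. Except with probability $0.3\eta$, they all hold and give
\begin{equation}\label{e:spec}
\|(I-P)A\|_2+\|N_0\|_2+\|N\|_2\le C\delta .
\end{equation}

\medskip\noindent\emph{Step 2: the error on the leading singular subspaces.}
Condition on values of $\Omega_1$ and $\Omega_2$ for which $\|R\|_2\le C\delta$. For fixed $H$ with $\|H\|_F=1$, we have $\langle H,N_0\rangle=\langle PHR^T,\Omega_3\Omega_3^T-I\rangle$ and $\|PHR^T\|_F\le C\delta$. By \eqref{e:hw2},
\begin{equation}\label{e:lin}
\pr\{|\langle H,N_0\rangle|>C\delta t\}\le2\exp\{-ck\min(t^2,t)\}.
\end{equation}

Fix $d\le k$, no larger than either dimension of $A$, and let $q=\lceil g^2/d\rceil$. Since $g^2\le k$,
\[
\max(d,g^2)\le qd\le d+g^2\le2k .
\]
The $d\times d$ matrices of rank at most $q$ and unit Frobenius norm contain a $1/4$-net with at most $36^{3qd}$ elements \citep[Lemma 3.1]{CP11}. The difference between such a matrix and its nearest net point is a sum of two matrices, each of rank at most $q$ and Frobenius norm at most $1/4$. So $\|U_d^TN_0V_d\|_{(q)}$ is at most twice the largest inner product of $U_d^TN_0V_d$ with a net point.

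Apply \eqref{e:lin} with $H=U_dH'V_d^T$ for each net point $H'$, and with $t=C_1(qd/k)^{1/2}$, where $C_1\ge1$. As $qd\le2k$, we have $k\min(t^2,t)\ge C_1qd/2$. For large $C_1$ we conclude that
\[
\|U_d^TN_0V_d\|_{(q)}^2\le C\delta^2qd/k,
\]
except with probability $e^{-3qd}\le\eta e^{-2d}$. These probabilities sum over $d$ to less than $0.2\eta$.

Every matrix satisfies $\|M\|_{(2m)}^2\le\max(1,2m/q)\|M\|_{(q)}^2$. Therefore
\begin{equation}\label{e:local}
\|U_d^TN_0V_d\|_{(2m)}^2\le C\delta^2(md+g^2)/k
\end{equation}
for all $m\ge1$ and all $d\le k$. For $d>k$, \eqref{e:local} follows from \eqref{e:spec}. Thus \eqref{e:spec} and \eqref{e:local} hold together, for all $m$ and $d$, with probability at least $1-\eta$.

\medskip\noindent\emph{Step 3: Gaussian matrices without the correction.}
If $B=B_0$, then $N=-R$. The first identity of \eqref{e:N} now holds with
\[
N_0=Z(\Omega_2^TZ)^\dagger\Omega_2^T(I-P)A,
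\]
and Step 1 again gives \eqref{e:spec}. Given $\Omega_1$, the Gaussian matrices $\Omega_2^TZ$ and $\Omega_2^T(I-P)$ are independent. Condition on values of $\Omega_1$ and $\Omega_2^TZ$ for which $\|(I-P)A\|_2\le C\delta$ and $\|(\Omega_2^TZ)^\dagger\|_2\le2$. For $\|H\|_F=1$, the variable $\langle H,N_0\rangle$ is then centred normal with variance at most $C\delta^2/k$. This gives \eqref{e:lin}, and the rest of Step 2 is unchanged.

\medskip\noindent\emph{Step 4: truncation.}
Assume \eqref{e:spec} and \eqref{e:local}, and let $m\le k$. If $s_{m+1}=0$, then $\delta=0$, $N=0$ and $Q_m=A$. Otherwise Lemma \ref{l1} applies to $Q_m$, because in both the positive definite and the general case $Q_m$ minimizes the distance to $A+N$ over a set containing $A_m$. Take $d$ and $\rho$ from that lemma.

Let $S_d=\diag(s_1,\ldots,s_d)$. Since $U_d=AV_dS_d^{-1}$,
\[
\|U_d^T(I-P)AV_d\|_2=\|S_d^{-1}V_d^TA^T(I-P)AV_d\|_2\le\frac{\|(I-P)A\|_2^2}{s_d}\le\frac{C\delta^2}{s_{m+1}} .
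\]
As $\rho\le m^{1/2}s_{m+1}$, this gives $\rho\|U_d^T(I-P)AV_d\|_{(2m)}\le Cm\delta^2$. By \eqref{e:local} and the last assertions of Lemma \ref{l1},
\[
\rho\|U_d^TN_0V_d\|_{(2m)}\le C\delta k^{-1/2}(md\rho^2+g^2\rho^2)^{1/2}\le C(m+g)\tau_k\tau_m/k .
\]
Also $m\delta^2=m\tau_k^2/k\le m\tau_k\tau_m/k$. Lemma \ref{l1} therefore yields
\begin{equation}\label{e:X}
\|A-Q_m\|_F^2-\tau_m^2\le C(m+g)\tau_k\tau_m/k .
\end{equation}
Dividing by $\|A-Q_m\|_F+\tau_m\ge2\tau_m$ and using $r=(L+2L^2)k$ gives \eqref{e:main}. \qed

\subsection*{Proof of Theorem 2}

We construct a random $K$ with $2m$ nearly equal leading eigenvalues. Their order is decided by a part of $K$ that does not affect $K\Omega$.

We use the following Gaussian bounds \citep{DS01}. For an $a\times b$ standard Gaussian matrix, the largest singular value exceeds $a^{1/2}+b^{1/2}+x$ with probability at most $e^{-x^2/2}$. If $a\ge b$, the smallest is below $a^{1/2}-b^{1/2}-x$ with probability at most $e^{-x^2/2}$. We call a centred Gaussian symmetric matrix $W$ \emph{standard} if $\mathrm{var}\langle W,H\rangle=2\|H\|_F^2$ for all symmetric $H$. A standard matrix of order $p$ satisfies $\pr(\|W\|_2>4p^{1/2})\le2e^{-p}$.

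\medskip\noindent\emph{Step 1: the spread of a Gaussian spectrum.}
For symmetric $G$ of order $2m$, let $\Lambda(G)$ be the sum of its $m$ largest eigenvalues, and put $\Gamma(G)=\Lambda(G)+\Lambda(-G)$. The function $\Gamma$ is convex and even. We claim that there is an absolute constant $0<\alpha\le1$ such that
\begin{equation}\label{e:spread}
\pr\{\Gamma(G)\ge12\alpha m^{1/2}(m+g)\}\ge4\eta
\end{equation}
whenever $G$ is centred Gaussian with $\mathrm{var}\langle G,H\rangle\ge\|H\|_F^2/2$ for all symmetric $H$.

Such a $G$ is distributed as $G_0/2$ plus an independent centred Gaussian matrix, with $G_0$ standard. By the inequality of \citet{A55}, translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. It is therefore enough to treat $G=G_0/2$.

Let $Y$ be the upper right $m\times m$ block of $G_0$, which has independent standard normal entries. For orthogonal $O$ put
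\[
J=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.
\]
The matrices $(I\pm J)/2$ are projections of rank $m$, so $\Gamma(G)\ge\langle G,J\rangle=\langle Y,O\rangle$. Maximizing over $O$ gives
\[
\Gamma(G)\ge\sum_is_i(Y)\ge\max(\|Y\|_F^2/\|Y\|_2,\ |\tr Y|).
\]
The variable $\|Y\|_F^2$ is chi-squared with $m^2$ degrees of freedom. With the bound on $\|Y\|_2$, this shows that the first term is at least $cm^{3/2}$ with probability at least $4/5\ge4\eta$. The second term is distributed as $m^{1/2}|\xi|$, with $\xi$ standard normal. We have $\pr(|\xi|\ge x)\ge e^{-x-x^2/2}$, and so $\pr(|\xi|\ge g/10)\ge4e^{-g^2}=4\eta$ for $g^2\ge\log5$. Using the first term when $m\ge g$ and the second otherwise proves \eqref{e:spread}.

\medskip\noindent\emph{Step 2: the random covariance matrix.}
Let $p=L_1r\le n$, where $L_1$ is a large absolute integer, and assume $\beta\ge5/\alpha$. We work with $26p$ times the matrix in the statement, and rescale the output of the method accordingly.

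Let $U$ be uniformly distributed among $p\times2m$ matrices with orthonormal columns, and let $W$ be standard of order $p$. Take them independent of each other and of the method. Put
\[
\lambda=26p\beta m^{-1/2},\qquad K(W)=\diag(\lambda UU^T+13p^{1/2}I_p+W,\ n^{-1/2}I_{n-p}).
\]
Call $K(W)$ \emph{admissible} if $\|W\|_2\le12p^{1/2}$. In that case $13p^{1/2}I_p+W$ has its eigenvalues in $[p^{1/2},25p^{1/2}]$. So an admissible matrix is positive definite, and
\begin{equation}\label{e:adm}
\tau_{2m}\le26p,\qquad m^{1/2}\lambda\le\tau_m\le m^{1/2}\lambda+26p\le2m^{1/2}\lambda .
\end{equation}
After division by $26p$ these are the conditions of the theorem. If the method is undefined on some observed product, set its output to zero.

Condition on $\Omega$ and the random numbers of the method. Let $\Pi$ be the orthogonal projection of $\mathbb{R}^p$ onto the column space of the top $p\times r$ block of $\Omega$. Set
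\[
\Delta=(I-\Pi)W(I-\Pi),\quad W_0=W-\Delta,\quad H_0=U^TW_0U,\quad G=U^T\Delta U .
\]
The Gaussian matrices $W_0$ and $\Delta$ are independent. Write $K_\pm=K(W_0\pm\Delta)$ and $K_\circ=K(W_0)$. These three matrices have the same product with $\Omega$, so they lead to the same output $Q$.

Let $\mathcal{E}_0$ be the event
\[
\|W_0\|_2\le8p^{1/2},\qquad\|\Pi U\|_2^2\le1/2,\qquad\|H_0\|_F\le\alpha m .
\]
It has probability at least $0.9$ for large $L_1$. For the first condition, use $\|W_0\|_2\le2\|W\|_2$. For the second, write $U=T(T^TT)^{-1/2}$, where $T$ is a $p\times2m$ standard Gaussian matrix. Then $\|\Pi U\|_2\le\|\Pi T\|_2/s_{2m}(T)$, and the Gaussian bounds apply since $\mathrm{rank}(\Pi)\le r$ and $m\le r$. For the third, write
\[
H_0=(\Pi U)^TWU+\{(I-\Pi)U\}^TW\Pi U .
\]
We have $\mathrm{var}(x^TWy)\le2\|x\|^2\|y\|^2$ and $E\|\Pi U\|_F^2\le2m/L_1$. Hence $E\|H_0\|_F^2\le32m^2/L_1$, and Markov's inequality applies.

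Given $(U,W_0)$ in $\mathcal{E}_0$, the matrix $G$ is centred Gaussian, with
\[
\mathrm{var}\langle G,H\rangle=2\|(I-\Pi)UHU^T(I-\Pi)\|_F^2\ge\|H\|_F^2/2 .
\]
So \eqref{e:spread} holds conditionally. Let $\mathcal{E}$ be the intersection of $\mathcal{E}_0$, the event in \eqref{e:spread}, and $\{\|\Delta\|_2\le4p^{1/2}\}$. Since $e^{-p}\le\eta^{L_1}\le\eta/5$,
\[
\pr(\mathcal{E})\ge3.6\eta-2e^{-p}\ge3\eta .
\]
The event $\mathcal{E}$ is invariant under $\Delta\mapsto-\Delta$. On it, $K_+$, $K_-$ and $K_\circ$ are all admissible.

\medskip\noindent\emph{Step 3: one output cannot serve both signs.}
Work on $\mathcal{E}$, and put $\mu=\lambda+13p^{1/2}$ and $w=8p^{1/2}$. Compressing $K_\pm$ to the range of $U$ gives
\[
\|K_\pm\|_{(m)}\ge m^{-1/2}\Lambda(\mu I+H_0\pm G)\ge m^{1/2}\mu-\|H_0\|_F+m^{-1/2}\Lambda(\pm G).
\]
Averaging over the two signs, we obtain
\begin{equation}\label{e:low}
\tfrac12(\|K_+\|_{(m)}+\|K_-\|_{(m)})\ge m^{1/2}\mu+5\alpha(m+g).
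\end{equation}

In an orthonormal basis beginning with $U$, the blocks of $W_0$ have spectral norm at most $w$. The inequality $2wab\le(2w^2/\lambda)a^2+(\lambda/2)b^2$ therefore gives
\[
\lambda UU^T+W_0\preceq\diag\{(\lambda+2w^2/\lambda)I+H_0,\ (w+\lambda/2)I\}.
\]
Since $\lambda\ge4w$, the $m$ largest eigenvalues on the right come from the first block. Also $2w^2/\lambda\le5m^{1/2}/\beta\le\alpha m^{1/2}$. Hence
\begin{equation}\label{e:up}
\|K_\circ\|_{(m)}\le m^{1/2}\mu+\|H_0\|_F+\alpha m\le m^{1/2}\mu+2\alpha(m+g).
\end{equation}

For any matrix $K$, the excess squared error of $Q$ is
\[
X(K)=\|K-Q\|_F^2-\|K-K_m\|_F^2=\|K\|_{(m)}^2-2\langle K,Q\rangle+\|Q\|_F^2\ge0 .
\]
As $K_\circ=(K_++K_-)/2$, inequalities \eqref{e:low} and \eqref{e:up} give
\[
\tfrac12\{X(K_+)+X(K_-)\}=X(K_\circ)+\tfrac12(\|K_+\|_{(m)}^2+\|K_-\|_{(m)}^2)-\|K_\circ\|_{(m)}^2\ge6\alpha m^{1/2}\lambda(m+g).
\]
By \eqref{e:adm}, at least one of $K_+$ and $K_-$ has $X\ge3\alpha\tau_m(m+g)$. Since $\alpha(m+g)\le2r\le\tau_m$, that matrix satisfies
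\begin{equation}\label{e:fail}
\|K-Q\|_F\ge\tau_m+\alpha(m+g).
\end{equation}

The joint distribution is invariant under $\Delta\mapsto-\Delta$. So with probability at least $3\eta/2$, the matrix $K(W)=K_+$ is admissible and satisfies \eqref{e:fail}. Remove the conditioning on the method. By Fubini's theorem, some fixed admissible $K$ satisfies \eqref{e:fail} with probability greater than $\eta$. Dividing by $26p$ proves the theorem with $c=\alpha/(26L_1)$. \qed

\subsection*{Proof of Theorem 3}

Work on the event where \eqref{e:spec} and \eqref{e:local} hold, so that \eqref{e:X} holds too, and write $Q=Q_m$. Let $\hat A=\hat K$ in the positive definite case and $\hat A=ZB$ in the general case. In both cases $\nu=\|\hat A-A\|_2\le C\delta$.

On a finite subset of $[0,\infty)$, the function $h$ agrees with a nonnegative combination of functions $x\mapsto\min(x,t^2)$ with $t>0$, by piecewise linear interpolation. It therefore suffices to prove that $e(t)\le C(m+g)S(t)/k$ for all $t>0$, where
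\[
S(t)=\sum_{i>m}\min(s_i^2,t^2),\qquad e(t)=\sum_i\min\{s_i(A-Q)^2,t^2\}-S(t).
\]
If $t\ge s_{k+1}$, then $S(t)\ge\tau_k^2=k\delta^2$. Otherwise $S(t)\ge(k-m)t^2\ge kt^2/2$. Thus
\begin{equation}\label{e:S}
\min(t^2,\nu^2)\le CS(t)/k .
\end{equation}

\medskip\noindent\emph{Case 1: $t>s_{m+1}/4$.}
Weyl's inequality gives $s_i(A-Q)\ge s_{m+i}$, and $\min(x,t^2)$ is $1$-Lipschitz in $x$. Hence $e(t)\le\|A-Q\|_F^2-\tau_m^2$. Since $S(t)\ge\tau_m^2/16$, the claim follows from \eqref{e:X}.

\medskip\noindent\emph{Case 2: $t\le\nu$.}
Weyl's inequality gives $s_{i+m}(A-Q)\le s_i$, so $e(t)\le2mt^2$. The claim follows from \eqref{e:S}.

\medskip\noindent\emph{Case 3: $\nu<t\le s_{m+1}/4$.}
Let $l>m$ be the number of singular values of $A$ exceeding $t$, and put $T=A-A_l$. Then $\|T\|_2\le t$ and $S(t)=(l-m)t^2+\|T\|_F^2$. By Weyl's inequality, $Q=\hat U\hat S\hat V^T$ consists of $m$ singular triples $(\hat u,\hat s,\hat v)$ of $\hat A$, each with $\hat s\ge s_m-\nu\ge3t$.

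For one such triple, let $x$ be the larger of $\|(I-U_lU_l^T)\hat u\|$ and $\|(I-V_lV_l^T)\hat v\|$. Projecting the equations $\hat A\hat v=\hat s\hat u$ and $\hat A^T\hat u=\hat s\hat v$ gives $\hat sx\le tx+\nu$, so $x\le3\nu/(2\hat s)$. Consequently
\[
\|T\hat v\|\le\nu/2,\qquad\|T^T\hat u\|\le\nu/2,\qquad\hat s\,|\hat u^TT\hat v|\le\hat stx^2\le\nu^2 .
\]
In particular $|\langle T,Q\rangle|\le m\nu^2$. The matrix $G=A_l-\hat A=(A-\hat A)-T$ satisfies $\|G\|_2\le2t$, and both $\|G\hat V\|_F$ and $\|\hat U^TG\|_F$ are at most $3m^{1/2}\nu/2$.

Use orthonormal bases beginning with $\hat U$ and $\hat V$, in which $\hat A$ is block diagonal. The leading block of $A_l$ is $\hat S+G_{11}$, whose singular values are at least $t$. Define
\[
Q'=A_l\hat V(\hat U^TA_l\hat V)^{-1}\hat U^TA_l=\begin{pmatrix}\hat S+G_{11}&G_{12}\\G_{21}&G_{21}(\hat S+G_{11})^{-1}G_{12}\end{pmatrix}.
\]
By the rank formula for Schur complements, $A_l-Q'$ has rank $l-m$. The last block of $Q'$ has Frobenius norm at most $2\|G_{12}\|_F$, so $\|Q'-Q\|_F^2\le14m\nu^2$. Also $\langle T,Q'\rangle=0$, because the range of $Q'$ lies in that of $A_l$.

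Since $A-Q=(A_l-Q')+(T+Q'-Q)$, the Eckart--Young theorem gives
\[
\sum_i\min\{s_i(A-Q)^2,t^2\}\le(l-m)t^2+\|T+Q'-Q\|_F^2\le S(t)+16m\nu^2 .
\]
The claim again follows from \eqref{e:S}. \qed

\subsection*{Proof of Theorem 4}

Put $v=\sigma^2$ and $\phi(x)=x/v-\log(1+x/v)$. For $x,b\ge0$ define
\begin{align}
D(x,b)&=\frac{x+v}{b+v}-1-\log\frac{x+v}{b+v}=\phi(x)-\phi(b)-\phi'(b)(x-b)\nonumber\\
&=(x-b)^2\int_0^1\frac{1-u}{\{v+ux+(1-u)b\}^2}\,du .\label{e:breg}
\end{align}
Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $K$, and $b_1,\ldots,b_n$ those of $Q$. Let $w_{ij}$ be the squared inner product of the corresponding unit eigenvectors. The matrix $(w_{ij})$ is doubly stochastic, and the formula for the divergence between normal distributions gives
\[
2\KL_\sigma(Q)=\sum_{i,j}w_{ij}D(\lambda_i,b_j),\qquad\|K-Q\|_F^2=\sum_{i,j}w_{ij}(\lambda_i-b_j)^2 .
\]
In particular $2\KL_\sigma(K_m)=\sum_{i>m}\phi(\lambda_i)\le\tau_m^2/(2v^2)$, which is the second inequality of the theorem.

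Put $\lambda=\lambda_{m+1}$ and $a=\phi(\lambda)/\lambda^2$. By \eqref{e:breg} with $b=0$, the ratio $\phi(x)/x^2$ is nonincreasing. Hence $a\tau_m^2\le2\KL_\sigma(K_m)$, and it suffices to prove
\begin{equation}\label{e:transfer}
\sum_{i,j}w_{ij}D(\lambda_i,b_j)-\sum_{i>m}\phi(\lambda_i)\le\frac{5a}{4}\Big\{\sum_{i,j}w_{ij}(\lambda_i-b_j)^2-\sum_{i>m}\lambda_i^2\Big\}.
\end{equation}

We need two scalar inequalities. For $x\ge\lambda\ge y\ge0$ and $b\ge0$,
\begin{align}
D(x,b)&\le a(x-b)^2,\label{e:sc1}\\
\phi(x)-\phi(y)+D(y,b)&\le\tfrac54a\{x^2-y^2+(y-b)^2\}.\label{e:sc2}
\end{align}
The first follows from \eqref{e:breg}, since $ux+(1-u)b\ge u\lambda$. Both sides of the second are affine in $y$, so we check the two endpoints. At $y=\lambda$, use \eqref{e:sc1} and $\phi(x)-\phi(\lambda)\le a(x^2-\lambda^2)$. At $y=0$, note that $(v+ub)^{-2}$ is nonincreasing in $u$, so
\[
D(0,b)=b^2\int_0^1\frac{u\,du}{(v+ub)^2}\le b^2\int_0^1\frac{(1-u)\,du}{(v+ub)^2}=\phi(b).
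\]
Convexity gives $\phi(b)\le a\lambda b$ for $b\le\lambda$, while $\phi(b)\le ab^2$ for $b\ge\lambda$. In either case $\phi(b)\le a(b^2+\lambda^2/4)$. Thus $\phi(x)+D(0,b)\le\tfrac54a(x^2+b^2)$, which proves \eqref{e:sc2}.

Inequality \eqref{e:transfer} is affine in $(w_{ij})$. By Birkhoff's theorem it is enough to verify it for permutation matrices, and after relabelling the $b_j$ we may take the identity. Choose a set $\mathcal{I}$ of $m$ indices outside which $b_i=0$. For $i\in\mathcal{I}$ with $i\le m$, apply \eqref{e:sc1}. Pair the remaining indices $i\le m$ with the indices $j\in\mathcal{I}$ that exceed $m$, and apply \eqref{e:sc2} to each pair with $(x,y,b)=(\lambda_i,\lambda_j,b_j)$. All other indices contribute zero to both sides. Summing proves \eqref{e:transfer}. \qed

\end{document}
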